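\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rs}{\rho^\star}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title[A lower bound for convex relaxation of Fokker-Planck]{A Polynomial Level Lower Bound for Convex Relaxation of Fokker-Planck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convex relaxations of the Fokker-Planck equation test it only against functions of a few coordinates. We show that they can suffer from the curse of dimensionality even when the equilibrium is strongly log-concave and nearly Gaussian. The system consists of $d$ oscillators on the real line, with Sherrington-Kirkpatrick couplings of small fixed strength and a cosine anharmonicity of size $d^{-\eta}$, where $0<\eta\le 1/12$. For large $d$ and $K=\lfloor d^{\eta/50}\rfloor$, there are probability measures that satisfy all polynomial and trigonometric moment equations of degree $K$ exactly, satisfy all $K$-marginal equations up to $e^{-K^4}$, and have $1$-marginals at a constant average distance from the true ones. The mean of any given coordinate can be wrong by order $d^{1/2-\eta}$, which matches the upper bound from the first level. Since these solutions are actual measures on $\bbR^d$, no positivity or representability constraint removes them. The continuous-time relaxation, started at equilibrium, admits a constant error by time $d^\eta$.
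\end{abstract}

\maketitle

\section{Introduction}

The low-order marginals of a high-dimensional diffusion satisfy linear equations, obtained by integrating out variables in the Fokker-Planck equation (FPE). These equations do not close. Chen, Khoo and Lim \cite{CKL} proposed to supplement them with positivity constraints in place of a closure ansatz. This gives hierarchies of convex programs whose size is $d^{O(K)}$ at level $K$. The approach overcomes the curse of dimensionality if a level that is bounded, or grows slowly with $d$, pins down the low-order marginals. It is natural to expect this at least for weakly correlated systems whose dynamics mixes rapidly. In this paper we show that the expectation is false for weakly anharmonic oscillators with random Gaussian couplings.

\subsection{Fokker-Planck equation}
We work on $\bbR^d$ at unit temperature, with a pairwise potential $V$. The Langevin dynamics
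\begin{equation}\label{eq:langevin}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
has equilibrium $\rs\propto e^{-V}$ and transition semigroup $P_t$. The Fokker-Planck operator and its adjoint are
\[
L\rho=-\Delta\rho-\nabla\cdot(\rho\nabla V),\qquad L^*g=-\Delta g+\nabla V\cdot\nabla g .
\]
A relaxation imposes $\langle L^*g,\rho\rangle=0$ for a restricted family of test functions $g$. For functions of $K$ coordinates, these are the first $K$ equations of the BBGKY hierarchy.

In a fixed dimension, semidefinite bounds of this kind on stationary averages were developed in \cite{FGHC,KOSB}, within the general moment framework of \cite{Lasserre}. In high dimension, \cite{CKL} bounds the error of the first marginal relaxation on a periodic domain, under a spectral gap and two meanfield assumptions. Their example has independent Gaussian couplings, and their error estimate for it vanishes when the couplings, in units of the temperature, are $o(d^{-1/2})$. This leaves open whether raising the level removes the error for couplings of size $\sigma d^{-1/2}$ with $\sigma$ small and fixed. Related relaxations have since been used for optimal transport and for optimization over Markov processes \cite{KT,ZKT}.

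The closest convergence results concern discrete spins. Cho and Sun \cite{CS} prove asymptotic convergence of such hierarchies for the lattice Ising model. Fawzi and Fawzi \cite{FF} prove that, on graphs of bounded degree, rapid mixing makes the stationarity hierarchy converge exponentially in the radius of the region that is kept. For diffusions with meanfield couplings of size $1/d$, the BBGKY hierarchy gives sharp estimates on marginals \cite{Lacker}. In all three settings the absolute couplings at a site have a bounded sum. For Sherrington-Kirkpatrick couplings only the spectral norm is bounded.

\subsection{Our contributions}
We consider
\begin{equation}\label{eq:V}
V(x)=\tfrac12x^TAx+\lambda\sum_{i=1}^d\cos x_i,\qquad A=I-\sigma J,\qquad \lambda=d^{-\eta},
\end{equation}
where $J$ is a normalized Gaussian symmetric matrix, $\sigma>0$ is small and fixed, and $0<\eta\le1/12$. For large $d$ the Hessian lies between $0.99$ and $1.01$, so \eqref{eq:langevin} contracts at a rate independent of $d$. If $\lambda$ were zero, the polynomial moment equations would close and determine every moment of degree at most $K$.

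We prove that for large $d$, at all levels $K\le d^{\eta/50}$, the relaxation has a solution whose $1$-marginals have average $L^1$ error bounded below by a constant. Over the same range of levels, the largest feasible value of the mean of $x_i$ is of order $d^{1/2-\eta}$, while the true mean is zero. Thus level $d^{\eta/50}$ improves on the first level by at most a constant factor. The moment equations hold exactly, and the continuous marginal equations hold up to a stretched exponentially small residual. We also show that the time-dependent relaxation can leave the equilibrium.

Sum-of-squares lower bounds, such as the one for the Sherrington-Kirkpatrick ground state \cite{GJJPR}, construct pseudo-moments that belong to no measure. Our solutions are probability measures. The information is lost in truncating the equations, so even an exact description of the moment cone would not help. To our knowledge, no lower bound of this kind was known.

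The proof replaces part of the Gaussian noise by non-Gaussian noise along delocalized directions. A low-order test function does not notice this change, unless it is much larger on translates of the current state. Such translates can be produced by an earlier and smaller change of the noise, acting through the anharmonic term. The earlier change is handled in the same way, and the recursion converges.

Several ingredients are borrowed. Hiding a non-Gaussian direction by matching moments is familiar from \cite{DKS}, and the use of Markov's polynomial inequality for degree lower bounds from \cite{NS}. Steering unforced modes through a nonlinearity is a theme of \cite{AS}. Our one-step estimates are of the type in \cite{ATW,EL}.

\subsection{Organization}
Section~\ref{sec:hier} defines the stationary hierarchies and Section~\ref{sec:time} their time-dependent versions. In Section~\ref{sec:analysis} we state and prove the lower bound under three assumptions on $J$, and verify these for Gaussian matrices. Section~\ref{sec:conclusion} discusses the scope of the result.

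\section{PDE hierarchies for the stationary FPE}\label{sec:hier}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^1$ and supremum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The function $\sin$ acts on vectors entrywise.

\subsection{Cluster moment relaxation}
Let $\F_K$ be the real span of the real and imaginary parts of
\[
x^\nu e^{\iu l\cdot x},\qquad \nu\in\mathbb Z_{\ge0}^d,\quad l\in\mathbb Z^d,\quad \|\nu\|_1+\|l\|_1\le K .
\]
Each of these functions involves at most $K$ coordinates. The monomial and integer-frequency Fourier cluster bases, with clusters of size $k$ and degree $n$ in each variable, lie in $\F_{kn}$. The potential \eqref{eq:V} lies in $\F_2$. The moment equations are
\begin{equation}\label{eq:moment}
\langle L^*g,\rho\rangle=0,\qquad g\in\F_K .
\end{equation}
The semidefinite program of \cite{CKL} combines such equations with normalization and positivity of a moment matrix.

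\subsection{Marginal relaxation}
For $\I\subset[d]$, the equation for the marginal $\rho_\I$ is obtained by testing with functions of $x_\I$. We allow it a very small residual in total variation:
\begin{equation}\label{eq:marginal}
|\langle L^*g,\rho\rangle|\le e^{-K^4}\|g\|_\infty,\qquad g\in C_c^\infty(\bbR^\I),\quad |\I|\le K .
\end{equation}

\begin{definition}
A \emph{level-$K$ stationary solution} is a probability measure $\rho$ on $\bbR^d$, with finite moments of order $2K$, that satisfies \eqref{eq:moment} and \eqref{eq:marginal}.
\end{definition}

Such a measure is also a solution at all lower levels. Its moments and marginals satisfy every consistency, nonnegativity and semidefinite constraint that is valid for all probability measures.

\section{Time-dependent problems}\label{sec:time}

We keep time continuous and use no absorbing set.

\begin{definition}
A \emph{level-$K$ time-dependent solution} is a measurable family of probability measures $(\rho_t)_{0\le t\le t_*}$, with bounded moments of order $2K$, such that for all $s<t$ the quantity
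\[
\langle g,\rho_t-\rho_s\rangle+\int_s^t\langle L^*g,\rho_u\rangle\,du
\]
vanishes for $g\in\F_K$, and has absolute value at most $(t-s+1)e^{-K^4}\|g\|_\infty$ for $g$ as in \eqref{eq:marginal}.
\end{definition}

Both kinds of solution will be obtained by restarting the true dynamics. Let $\mathcal C_K$ be the set of continuous functions of at most $K$ coordinates with $\|g\|_\infty\le1$. For probability measures with finite moments of order $2K$, write $\rho\simeq\rho'$ if
\[
\langle g,\rho-\rho'\rangle=0\quad(g\in\F_K),\qquad |\langle g,\rho-\rho'\rangle|\le e^{-K^4}\quad(g\in\mathcal C_K).
\]
If $\rho_n\simeq\rho_{n-1}P_1$ at integer times, then $\rho_t=\rho_nP_{t-n}$ for $n\le t<n+1$ is a time-dependent solution. If $\rho_0\simeq\rho_0P_1$, then
\begin{equation}\label{eq:average}
\rho=\int_0^1\rho_0P_s\,ds
\end{equation}
is a stationary solution, because $\langle L^*g,\rho\rangle=\langle g,\rho_0-\rho_0P_1\rangle$.

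\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries and assumptions}
Let $J=J_d$ be a sequence of symmetric $d\times d$ matrices. The inequalities below are required for all large $d$.

\begin{assumption}\label{as:norm}
$\|J\|\le3$.
\end{assumption}

The next assumption says that $J$ is delocalized and looks alike from all sites. Let $m_j$ be the $j$-th moment of the semicircle law on $[-2,2]$. We only use that $m_j\ge0$, $m_1=0$ and $m_2=1$.

\begin{assumption}\label{as:deloc}
$\max_{k,l}|J_{kl}|\le d^{-1/3}$, and $\max_{k,l}|(J^j-m_jI)_{kl}|\to0$ for every fixed $j$.
\end{assumption}

The last assumption is an uncertainty principle of Kashin's type \cite{Kashin}.

\begin{assumption}\label{as:kashin}
There is $c_0>0$ such that $\|z\|_1+\|Jz\|_1\ge c_0\sqrt d\,|z|$ for all $z\in\bbR^d$.
\end{assumption}

Section~\ref{sec:example} shows that Gaussian matrices satisfy all three almost surely, with an absolute constant $c_0$.

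\subsection{Main theorem}
The potential is even, so $x_i$ and $\sin x_i$ have mean zero under $\rs$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:norm}--\ref{as:kashin} hold. Fix $0<\eta\le1/12$ and $0<\sigma\le\min(1/400,c_0/18)$. Let $V$ be given by \eqref{eq:V}, and let $K=\lfloor d^{\eta/50}\rfloor$. There is $\epsilon=\epsilon(\eta,\sigma,c_0)>0$ such that the following hold for all large $d$ and every $w\in\bbR^d$.
\begin{enumerate}
\item[(a)] There is a level-$K$ stationary solution $\rho$ with
\begin{equation}\label{eq:main}
\langle w\cdot\sin x,\rho\rangle\ge\epsilon\|w\|_1-2\lambda\sqrt d\,|w| .
\end{equation}
\item[(b)] There is a level-$K$ time-dependent solution with $\rho_0=\rs$ and $t_*\le d^\eta$ such that $\rho_{t_*}$ satisfies \eqref{eq:main}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same hypotheses there is $c>0$ such that, for large $d$, the following hold at every level from $1$ to $K$.
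\begin{enumerate}
\item[(i)] Some stationary solution has $1$-marginals with $\frac1d\sum_i\|\rho_i-\rs_i\|_{L^1}\ge\epsilon/2$.
\item[(ii)] For every $i$, the supremum of $\langle x_i,\rho\rangle$ over stationary solutions lies between $c\,d^{1/2-\eta}$ and $2d^{1/2-\eta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $w=(1,\dots,1)$. For (ii), the equations \eqref{eq:moment} with linear $g$ give $\langle x_i,\rho\rangle=\lambda\langle w\cdot\sin x,\rho\rangle$, where $w=A^{-1}e_i$. Since $1/2\le|w|\le2$, the upper bound follows. From $w-\sigma Jw=e_i$ we get $\sigma\|Jw\|_1\le\|w\|_1+1$. By Assumption~\ref{as:kashin}, $\|w\|_1$ is therefore at least a constant times $\sqrt d$, and \eqref{eq:main} gives the lower bound.
\end{proof}

The proof of the theorem occupies the next four subsections. We fix
\[
\alpha=0.99,\qquad N=\lceil\lambda^{-1/10}\rceil,\qquad R=\lambda^{-1/2},\qquad T=\lceil4\log(1/\lambda)\rceil,
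\]
and an odd integer $r\ge20/\eta$. Note that $K^5\le N$ and $d^{-1/2}\le\lambda^6$. We always take $d$ large. In particular, the spectra of $A$ and $\nabla^2V$ lie in $[\alpha,1.01]$. Two solutions driven by the same noise therefore approach each other at rate $\alpha$, and $P_t$ has spectral gap at least $\alpha$ in $L^2(\rs)$ \cite{BGL}.

We will also fix a small $\delta\in(0,1/2]$, independent of $d$. Constants $c,C>0$ depend only on $\eta,\sigma,c_0$, and not on $\delta$. Terms $o(1)$ refer to $d\to\infty$, and are uniform in the sites, times and controls below.

\subsection{Dynamics with non-Gaussian noise}\label{sec:noise}
Let $\gamma$ be the standard Gaussian density on $\bbR$. Take a smooth, even, nonzero function $\chi\ge0$ supported in $[-1,1]$, and put
\[
\xi=(-1)^{(r+1)/2}\chi^{(r-2)} .
\]
Scale $\chi$ so that $|\xi''|\le\gamma$. Integration by parts gives
\begin{equation}\label{eq:S}
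\int\xi''(z)e^{\iu tz}dz=-t^2\int\xi(z)e^{\iu tz}dz=\iu S(t),\qquad S(t):=t^r\int\chi(z)\cos(tz)\,dz ,
\end{equation}
and $S(t)>0$ for $0<t\le1$.

A \emph{control} is a sequence $b=(b_n)_{n\in\mathbb Z}$ in $\bbR^d$ with $\|b\|_\infty\le\delta$ and $b_n=0$ for $n\le0$. Under $\E^b$, the variables $\zeta_{n,k}$ are independent, with densities $\gamma+b_{n,k}\xi''$. Let $a=J/10$, with columns $a_k$. On the interval $[n-1,n]$ we solve
\begin{equation}\label{eq:controlled}
dX_t=(-AX_t+\lambda\sin X_t)\,dt+dW_t+dW'_t+(H\zeta_n)(t-n+1)\,dt,\qquad (Hz)(s):=(I+sA)az .
\end{equation}
The operator $H:\bbR^d\to L^2([0,1];\bbR^d)$ has norm less than $1$. Here $W$ is a Brownian motion, and on each unit interval $dW'/dt$ is a fresh white noise transformed by $(I-HH^*)^{1/2}$. The noises $W,W',\zeta$ are independent.

If $b_n=0$, the total noise on $[n-1,n]$ has the law of $\sqrt2\,dB$, so \eqref{eq:controlled} is \eqref{eq:langevin} on that interval. We start the equation at time $-\infty$. Then $X_t$ has law $\rs$ until the first interval with a nonzero control.

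Let $Y$ solve \eqref{eq:controlled} with $\lambda=0$ and the same noise. Then $|X_t-Y_t|\le2\lambda\sqrt d$. Moreover, $Y_t$ is the sum of a centered Gaussian vector independent of $\zeta$ and of $\sum_n\Psi(t-n)\zeta_n$, where
\[
\Psi(s)=0\ \ (s\le-1),\qquad \Psi(s)=(1+s)a\ \ (-1\le s\le0),\qquad \Psi(s)=e^{-sA}a\ \ (s\ge0).
\]
The matrix $\Psi(s)$ is symmetric, with $\|\Psi(s)\|\le Ce^{-\alpha s}$. By Assumption~\ref{as:deloc} and power series expansion,
\begin{equation}\label{eq:kappa}
\sup_s\max_{k,l}|(\Psi(s)-\kappa(s)I)_{kl}|=o(1),\qquad \max_k|(A^{-1})_{kk}-\bar v|=o(1).
\end{equation}
Here $\bar v=\sum_j\sigma^jm_j$, $\kappa(s)=0$ for $s\le0$, and $\kappa(s)=\frac1{10}e^{-s}\sum_jm_{j+1}(\sigma s)^j/j!\in(0,1)$ for $s>0$. Define
\[
\theta(s)=S(\kappa(s))\,e^{(\kappa(s)^2-\bar v)/2}.
\]
This function vanishes for $s\le0$, and $0<\theta(s)\le Ce^{-2\alpha s}$ for $s>0$.

When $b=0$, the vector $Y_t$ has law $\mathcal N(0,A^{-1})$. Hence \eqref{eq:S} gives
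\begin{equation}\label{eq:char}
\E^be^{\iu Y_{t,k}}=e^{-(A^{-1})_{kk}/2}\prod_{n,l}\Big(1+\iu b_{n,l}\,S(\Psi_{kl}(t-n))\,e^{\Psi_{kl}(t-n)^2/2}\Big).
\end{equation}
We have $\sum_{n,l}\Psi_{kl}(t-n)^2\le C$ and $|S(t)|\le C|t|^r$. By \eqref{eq:kappa}, the product of the factors with $l\ne k$ is $1+o(1)$. Expanding the remaining factors, we obtain
\begin{equation}\label{eq:response}
\E^b\sin Y_{t,k}=\sum_nb_{n,k}\,\theta(t-n)+O(\delta^2)+o(1).
\end{equation}
So a control changes the $1$-marginals by an amount that does not vanish with $d$.

We also need a tail bound. The density of $\zeta_{n,k}$ equals $\gamma$ outside $[-1,1]$, so $\zeta_{n,k}$ can be coupled to lie within $2$ of a standard Gaussian. Thus $X=X_t$ lies within $C\sqrt d$ of a centered Gaussian vector with covariance at most $A^{-1}$. It follows that
\begin{equation}\label{eq:tails}
\E\max(1,|X|/d)^{2N}\le2,\qquad \E\big[(|X|/d)^N;\,|X|>d\big]\le e^{-d}.
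\end{equation}
The same reasoning applies if one variable $\zeta_{n,k}$ is frozen at a value in $[-R,R]$. It also applies to the law $P_{3N}(x,\cdot)$ when $|x|\le d$.

Finally, we record some estimates over a single interval, which we relabel $[0,1]$. Conditionally on $X_0$, $W'$ and $\zeta$, equation \eqref{eq:controlled} reads
\begin{equation}\label{eq:onestep}
X_s=y_s+\int_0^se^{-(s-t)A}(\lambda\sin X_t\,dt+dW_t)
\end{equation}
for a deterministic continuous path $y$. We denote the expectation over $W$ by $\E_y$. Adding $h$ to $X_0$ adds $e^{-sA}h$ to $y_s$. Adding $z$ to the $k$-th entry of $\zeta$ on this interval adds $sza_k$ to $y_s$.

\begin{lemma}\label{lem:girsanov}
Let $g$ have polynomial growth, let $v$ be a continuous path, and let $\omega\in\bbR^d$ satisfy $g(\cdot+v_1-\omega)=g$. Then $\E_{y+v}g(X_1)=\E_y[g(X_1)Z]$, where
\begin{equation}\label{eq:Z}
\begin{aligned}
Z&=\exp\Big(\int_0^1u_s\cdot dW_s-\frac12\int_0^1u_s\cdot u_s\,ds\Big),\\
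u_s&=e^{(1-s)A}\omega+\lambda\big(\sin(X_s+v_s-se^{(1-s)A}\omega)-\sin X_s\big).
\end{aligned}
\end{equation}
If $1\le g\le e^N$, then the following also hold.
\begin{enumerate}
\item[(i)] If $v_1=0$ and $\sup_s|v_s|\le2R$, then $\E_{y+v}g(X_1)\le3\,\E_yg(X_1)$.
\item[(ii)] The function $G(x)=\E^b[g(X_n)\mid X_{n-1}=x]$ is smooth, and
\begin{equation}\label{eq:G}
1\le G\le e^N,\qquad |\nabla G|+\|\nabla^2G\|_F\le CNG .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde X$ solve \eqref{eq:onestep} with $y+v$ in place of $y$. The process $\tilde X_s-v_s+se^{(1-s)A}\omega$ solves \eqref{eq:onestep} with the additional bounded drift $u$, and $g$ takes the same value at the endpoints of the two processes. Girsanov's theorem gives the formula.

If $1\le g\le e^N$, H\"older's inequality gives, for any random variable $F$,
\begin{equation}\label{eq:holder}
\E_y[g(X_1)|F|]\le e\,\|F\|_{L^N}\,\E_yg(X_1).
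\end{equation}
For (i) take $\omega=0$. Then $|u_s|\le2\lambda R$, so $\|Z\|_{L^N}\le\exp(2N\lambda^2R^2)=1+o(1)$.

For (ii) take $v_s=e^{-sA}h$ and $\omega=v_1$, so that
\[
u_s=e^{-sA}h+\lambda\big(\sin(X_s+(1-s)e^{-sA}h)-\sin X_s\big).
\]
We differentiate in $h$ at $h=0$. The Jacobian $U_s$ of $u_s$ satisfies $\|U_s\|\le C$. For a symmetric matrix $Q$ with $\|Q\|_F=1$, the vector $Q:\nabla^2u_s$ has entries $-\lambda(1-s)^2\sin X_{s,l}\,(e^{-sA}Qe^{-sA})_{ll}$, and hence norm at most $1$. With $I_s=\int_0^sU_t^TdW_t$, It\^o's formula gives
\[
\nabla Z=I_1,\qquad Q:\nabla^2Z=\int_0^1\big(2U_sQI_s+Q:\nabla^2u_s\big)\cdot dW_s .
\]
For adapted matrices $\Sigma_s$ of any size, It\^o's formula for the $N$-th power of the norm gives
\[
\Big\|\,\Big|\int\Sigma_s\,dW_s\Big|\,\Big\|_{L^N}^2\le N\int\big\|\,\|\Sigma_s\|_F\big\|_{L^N}^2\,ds .
\]
Hence $|QI_s|$ has $L^N$ norm at most $C\sqrt N$, and so does $p\cdot I_1$ for every unit vector $p$. A second application bounds the $L^N$ norm of $Q:\nabla^2Z$ by $CN$. Now apply \eqref{eq:holder} and average over $W'$ and $\zeta$.
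\end{proof}

\subsection{Producing a translation}
The next lemma says that a large translation of the state can be imitated by a very small change of the control at two earlier times.

\begin{lemma}\label{lem:translate}
For every sufficiently small $\delta$, the following holds for large $d$. Let $G$ be a smooth function satisfying \eqref{eq:G}. Let $b$ be a control with $\|b\|_\infty\le\delta-\delta/(2N)$, let $n\ge T+2$, and let $|h|\le R$. Then there is a control $b'$, equal to $b$ except at the times $n-T$ and $n-T-1$, such that
\[
\|b'-b\|_\infty\le\frac{\delta}{2N},\qquad \E^bG(X_n+h)\le2\,\E^{b'}G(X_n).
\]
\end{lemma}

\begin{proof}
Put $\bar G=\E^bG(X_n+h)$ and $\Phi(b,h)=\log\bar G$. For $\tau\in\{T,T+1\}$, let
\[
p=\nabla_h\Phi,\qquad q^\tau=\nabla_{b_{n-\tau}}\Phi,\qquad \Theta=\int_0^\infty\theta(s)e^{sA}ds\succeq cI .
\]
The first three steps prove that, for every control $b$ and every $h$,
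\begin{equation}\label{eq:gradient}
\|q^\tau-\lambda\Theta e^{-\tau A}p\|_1\le(C\delta+o(1))\,\lambda\sqrt d\,|e^{-\tau A}p|+C\sqrt d\,N\lambda^{5.9}.
\end{equation}
In these steps we shift time so that $n-\tau$ becomes $0$, and write $\E$ for $\E^b$. The function $G$ and its derivatives are evaluated at $X_\tau+h$.

\emph{Step 1: differentiating the control.}
Let $\partial_k$ be the derivative in $\zeta_{0,k}$, and let $\psi_k$ be the function $\xi/(\gamma+b_{0,k}\xi'')$ evaluated at $\zeta_{0,k}$. Then $|\psi_k|\le C$ and $\E\psi_k=0$. Two integrations by parts give
\[
\bar G\,q^\tau_k=\E\big[\psi_k\,\partial_k^2\big(G(X_\tau+h)\big)\big].
\]
Let $D_s$ be the matrix with columns $\partial_kX_s$, and let $M(\tau,s)$ be the Jacobian of the flow from time $s$ to time $\tau$. Contraction and Duhamel's formula give, for $-1\le s\le\tau$,
\begin{equation}\label{eq:duhamel}
\begin{aligned}
\|D_s\|&\le Ce^{-\alpha s},&\|D_s-\Psi(s)\|&\le C\lambda(s+1)e^{-\alpha s},\\
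\|M(\tau,s)\|&\le e^{-\alpha(\tau-s)},\quad&\|M(\tau,s)-e^{-(\tau-s)A}\|&\le\lambda(\tau-s)e^{-\alpha(\tau-s)}.
\end{aligned}
\end{equation}
Differentiating \eqref{eq:controlled} twice gives
\[
\partial_k^2X_\tau=-\lambda\int_{-1}^\tau M(\tau,s)\,(\sin X_s\circ\partial_kX_s\circ\partial_kX_s)\,ds,
\]
where $\circ$ is the entrywise product.

Fix a unit vector $u$, and let $U$ be the diagonal matrix with entries $u_k\psi_k$, so that $\|U\|_F\le C$. Writing $\diag$ for the vector of diagonal entries, we have
\[
\bar G\,u\cdot q^\tau=\E[\nabla^2G:D_\tau UD_\tau^T]-\lambda\int_{-1}^\tau\E\big[\nabla G\cdot M(\tau,s)\big(\sin X_s\circ\diag(D_sUD_s^T)\big)\big]ds .
\]
By \eqref{eq:G}, the first term is $O(Ne^{-2\alpha\tau}\bar G)$. In the second term we replace $M(\tau,s)$ by $e^{-(\tau-s)A}$ and $D_s$ by $\Psi(s)$. By \eqref{eq:duhamel} and $|\diag(\cdot)|\le\|\cdot\|_F$, this costs $O(N\lambda^2\tau e^{-\alpha\tau}\bar G)$. Therefore
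\begin{equation}\label{eq:step1}
\bar G\,u\cdot q^\tau=-\lambda\int_{-1}^\tau\E[\nabla G\cdot e^{-(\tau-s)A}z_s]\,ds+O(N\lambda^{5.9}\bar G),
\end{equation}
where $z_s=\sin X_s\circ\diag(\Psi(s)U\Psi(s))$ satisfies $|z_s|\le Ce^{-2\alpha s}$.

\emph{Step 2: replacing $\nabla G$ by its mean $\bar Gp$.}
At an integer time $m$, the law of $X_m$ satisfies a Poincar\'e inequality with constant $C$. Indeed, by contraction, $X_m$ is a $C$-Lipschitz function of the white noises in $L^2$ and of $\zeta$ in $\ell^2$. Each $\zeta_{j,k}$ has density between $\gamma/2$ and $3\gamma/2$, and hence Poincar\'e constant at most $3$. The claim follows by tensorization \cite{BGL}.

Let $-1<s\le\tau/2$ and $m=\lceil s\rceil$. Define
\[
F(x)=\E[G\mid X_m=x],\qquad F_1(x)=\E[\nabla G\mid X_m=x].
\]
By \eqref{eq:G} and \eqref{eq:duhamel}, $|\nabla F|+\|\nabla F_1\|_F\le CNe^{-\alpha(\tau-s)}F$, and the coefficient on the right is $o(1)$. The Poincar\'e inequality for $F$ thus gives $\E F(X_m)^2\le2\bar G^2$. Applying it to each component of $F_1$, we get
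\[
\big(\E|F_1(X_m)-\bar Gp|^2\big)^{1/2}\le CNe^{-\alpha(\tau-s)}\bar G .
\]
The vector $z_s$ is determined by the noise up to time $m$. Hence
\[
\big|\E[(\nabla G-\bar Gp)\cdot e^{-(\tau-s)A}z_s]\big|\le CNe^{-2\alpha\tau}\bar G .
\]
For $s>\tau/2$, the same quantity is at most $CNe^{-\alpha\tau-\alpha s}\bar G$, directly from \eqref{eq:G}. Its integral over $[-1,\tau]$ is therefore $O(Ne^{-3\alpha\tau/2}\bar G)$, which is within the error in \eqref{eq:step1}. Since $u$ was arbitrary,
\begin{equation}\label{eq:step2}
\Big|q^\tau-\lambda\int_{-1}^\tau E(s)\,e^{sA}e^{-\tau A}p\,ds\Big|\le CN\lambda^{5.9},\qquad E_{kl}(s):=-\Psi_{kl}(s)^2\,\E[\psi_k\sin X_{s,l}].
\end{equation}

\emph{Step 3: evaluating $E(s)$.}
For $l\ne k$, \eqref{eq:kappa} and \eqref{eq:duhamel} give $\partial_kX_{s,l}=o(1)$, uniformly in the noise. The variable $\psi_k$ has mean zero and vanishes unless $|\zeta_{0,k}|\le1$, so $\E[\psi_k\sin X_{s,l}]=o(1)$. The matrix $(\Psi_{kl}(s)^2)$ has row and column sums at most $Ce^{-2\alpha s}$. Thus the off-diagonal part of $E(s)$ has spectral norm $o(1)e^{-2\alpha s}$.

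On the diagonal, replace $X_{s,k}$ by $Y_{s,k}$. This changes the vector $\diag E(s)$ by at most $C\lambda\sqrt d\,e^{-2\alpha s}$ in Euclidean norm. By \eqref{eq:S}, and by the computation leading to \eqref{eq:char} with $\zeta_{0,k}$ left out,
\[
-\Psi_{kk}(s)^2\,\E[\psi_k\sin Y_{s,k}]=S(\Psi_{kk}(s))\,e^{(\Psi_{kk}(s)^2-(A^{-1})_{kk})/2}\,(1+O(\delta)).
\]
Using \eqref{eq:kappa} and the Cauchy-Schwarz inequality, we find for all $y\in\bbR^d$ that
\[
\|(E(s)-\theta(s)I)y\|_1\le\Big((C\delta+o(1))e^{-2\alpha s}+\min\{o(1),Ce^{-2\alpha s}\}\Big)\sqrt d\,|y| .
\]
Since $\|e^{sA}\|\le Ce^{1.01s}$ and $1.01<2\alpha$, we can integrate this bound in \eqref{eq:step2}. The part of $\Theta$ with $s>\tau$ has norm $o(1)$. This proves \eqref{eq:gradient}.

\emph{Step 4: exchanging the translation for a control.}
We have $\|e\cdot e^{-A}-I-\sigma J\|\le9\sigma^2\le c_0\sigma/2$. Assumption~\ref{as:kashin} therefore gives
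\[
\|z\|_1+\|e^{-A}z\|_1\ge c\sqrt d\,|z|,\qquad z\in\bbR^d .
\]
Take $z=\Theta e^{-TA}p$. The main terms in \eqref{eq:gradient} for $\tau=T$ and $\tau=T+1$ are then $\lambda z$ and $\lambda e^{-A}z$. For small $\delta$, the vector $q=(q^T,q^{T+1})$ satisfies
\[
\|q\|_1\ge c\lambda\sqrt d\,|e^{-TA}p|-C\sqrt d\,N\lambda^{5.9}\ge\sqrt d\,\big(c\lambda^{5.04}|p|-CN\lambda^{5.9}\big).
\]
Put $\varrho=\delta/(2N)$. Since $d^{-1/2}\le\lambda^6$, it follows that
\begin{equation}\label{eq:exchange}
R|p|\le C\lambda^{0.46}\|q\|_1+C\lambda^{0.26}<\varrho\|q\|_1+\log2 .
\end{equation}

Now let $b$ and $h$ be as in the statement. Maximize $\Phi(b+\beta,th)-t\log2$ over $t\in[0,1]$ and over $\beta$ supported on the two given times with $\|\beta\|_\infty\le(1-t)\varrho$. At any point with $t>0$, the direction $(\dot\beta,\dot t)=(\varrho\sign q,-1)$ is feasible, and it increases the objective by \eqref{eq:exchange}. So a maximizer has $t=0$. Comparing it with $(\beta,t)=(0,1)$ gives $\Phi(b+\beta,0)\ge\Phi(b,h)-\log2$.
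\end{proof}

\subsection{Low-order test functions do not detect the control}
Let $\|g\|_*$ be the infimum of $\sum_\I\beta_\I$ over all decompositions
\[
g=\sum_{|\I|\le2K}g_\I,\qquad |g_\I(x)|\le\beta_\I\max(1,|x|/d)^N,
\]
where $g_\I$ is a continuous function of $x_\I$. We call $g$ \emph{admissible} if $\|g\|_*\le e^N$ and $g\ge1$ on $\{|x|\le d\}$. In that case, $g$ agrees on this ball with $\hat g=\min(\max(g,1),e^N)$. Under any law satisfying \eqref{eq:tails} we have $\E|g-\hat g|\le1/2$, and so $1/2\le\E g\le2e^N$.

The effect of the control at time $n$ is measured by
\[
\Delta_n(g,b)=\E^b[g(X_n)-P_1g(X_{n-1})].
\]
It vanishes if $b_n=0$.

\begin{lemma}\label{lem:defect}
Let $g$ be admissible, let $b$ be a control with $\|b\|_\infty\le\delta-\delta/(2N)$, and let $n\ge T+3$. Then
\[
|\Delta_n(g,b)|\le d^{-3}M,\qquad M:=\sup_{b'}\E^{b'}g(X_n).
\]
Here $b'$ ranges over the controls obtained from $b$ by setting some entries of $b_n$ to zero and changing each entry of $b_{n-T-1}$ and $b_{n-T-2}$ by at most $\delta/(2N)$.
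\end{lemma}

\begin{proof}
Let $b^k$ be $b$ with the entries $b_{n,l}$, $l\ge k$, set to zero. Turning on these entries one at a time gives
\begin{equation}\label{eq:telescope}
\Delta_n(g,b)=\sum_{k=1}^db_{n,k}\int\xi''(z)\Gamma_k(z)\,dz,\qquad \Gamma_k(z):=\E^{b^k}[g(X_n)\mid\zeta_{n,k}=z].
\end{equation}
Fix $k$ and write $\Gamma=\Gamma_k$.

We first show that $\Gamma$ is close to a polynomial. Freeze $\zeta_{n,k}$ at $0$, and apply Lemma~\ref{lem:girsanov} to each $g_\I$. We take $v_s=sza_k$, and let $\omega$ equal $za_k$ on $\I$ and zero elsewhere. By Assumption~\ref{as:deloc},
\[
|\omega|\le\sqrt{2K}\,d^{-1/3}|z|\le\lambda|z| .
\]
The formula \eqref{eq:Z} is holomorphic in $z$. For complex $|z|\le1/\lambda$, the vector $v_s-se^{(1-s)A}\omega$ has entries bounded by $C$ and Euclidean norm at most $C/\lambda$. Hence $|u_s|\le C$ and $\|Z\|_{L^2}\le C$. By \eqref{eq:tails}, $\Gamma$ extends holomorphically to this disc, with $|\Gamma|\le Ce^N$. Its Taylor polynomial $\pi$ of degree $N$ satisfies
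\begin{equation}\label{eq:taylor}
\sup_{[-R,R]}|\Gamma-\pi|\le Ce^N(\lambda R)^N\le d^{-5}.
\end{equation}

Next we bound $\pi$ on $[-R,R]$. Define $\hat\Gamma$ like $\Gamma$, with $\hat g$ in place of $g$, and let
\[
G(x)=\E^{b^k}[\hat g(X_n)\mid X_{n-1}=x].
\]
Let $|t|\le R$ and $h=te^Aa_k$, so that $|h|\le R$. Adding $t$ to $\zeta_{n,k}$ changes the path $y_s$ in \eqref{eq:onestep} by $sta_k$. Adding $h$ to $X_{n-1}$ changes it by $te^{(1-s)A}a_k$. These two changes agree at $s=1$ and differ by at most $2R$. Lemma~\ref{lem:girsanov} and Lemma~\ref{lem:translate}, applied at time $n-1$, give a control $b'$ as in the statement with
\[
\E^{b^k}\hat\Gamma(\zeta_{n,k}+t)\le3\,\E^{b^k}G(X_{n-1}+h)\le6\,\E^{b'}\hat g(X_n)\le12M .
\]
Average over $t\in[-R,R]$. We have $\hat\Gamma\ge0$, and $\mathbb P(|z-\zeta_{n,k}|\le R)\ge c$ whenever $|z|\le R$. So the average of $\hat\Gamma$ over $[-R,R]$ is at most $CM$. The same is true of $|\pi|$, because $|\pi-\hat\Gamma|\le1$ there and $M\ge1/2$.

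Markov's inequality states that $\sup|\pi'|\le(N^2/R)\sup|\pi|$ on $[-R,R]$ for polynomials of degree at most $N$. In particular, $|\pi|$ is at least half its maximum on a subinterval of length $R/(2N^2)$, so $\sup|\pi|\le CN^2M$. Applying the inequality $r$ more times,
\[
\Big|\int\xi''\pi\Big|=\Big|\int\chi\,\pi^{(r)}\Big|\le C(N^2/R)^rN^2M\le C\lambda^{0.3r}N^2M\le Cd^{-5}M .
\]
With \eqref{eq:telescope} and \eqref{eq:taylor}, this gives $|\Delta_n(g,b)|\le Cd^{-4}M$.
\end{proof}

Lemma~\ref{lem:defect} bounds the effect of a control in terms of controls that are slightly larger and start slightly earlier. We now iterate it. Put $n_0=N(T+2)$.

\begin{proposition}\label{prop:invisible}
Let $g_1,\dots,g_{n_1}$ be admissible, where $n_1\le2d$. Suppose that $\langle g_1,\rs\rangle\le d$ and that $P_1g_{n+1}\le g_n+2$ for $n<n_1$. If $\|b\|_\infty\le\delta/2$ and $b_n=0$ for $n\le n_0$, then
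\[
|\Delta_n(g_n,b)|\le6d^{-2},\qquad n\le n_1 .
\]
\end{proposition}

\begin{proof}
For $0\le j\le N$, define
\begin{align*}
\B_j&=\Big\{b:\ \|b\|_\infty\le\tfrac{N+j}{2N}\,\delta,\ \ b_n=0\text{ for }n\le(N-j)(T+2)\Big\},\\
M_j&=\sup\big\{\E^bg_n(X_n):\ b\in\B_j,\ 1\le n\le n_1\big\}.
\end{align*}
Let $b\in\B_j$ with $j<N$. If $b_n\ne0$, then Lemma~\ref{lem:defect} applies, and all the controls $b'$ in it belong to $\B_{j+1}$. Thus, for every $n$,
\begin{equation}\label{eq:recursion}
|\Delta_n(g_n,b)|\le d^{-3}M_{j+1}.
\end{equation}
It follows that $\E^bg_n(X_n)\le\E^bg_{n-1}(X_{n-1})+2+d^{-3}M_{j+1}$. Since $X_1$ has law $\rs$, summing over $n$ gives
\[
M_j\le5d+2d^{-2}M_{j+1}.
\]
Starting from $M_N\le2e^N$ and iterating $N-1$ times, we get $M_1\le6d$. Now use \eqref{eq:recursion} with $j=0$.
\end{proof}

\subsection{Proof of the main theorem}
We will apply Proposition~\ref{prop:invisible} to dual certificates. The next lemma is used to show that they are admissible.

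\begin{lemma}\label{lem:size}
Every $p\in\F_{2K}$ satisfies $\|p\|_*\le e^{CK^3\log d}\,\|p\|_{L^1(\rs)}$.
\end{lemma}

\begin{proof}
Put $k=2K$ and normalize $\|p\|_{L^1(\rs)}=1$. The function $\exp(V(x)-V(x-te_i))$ has $\rs$-mean one, so the Hessian bound gives $\langle e^{t\partial_iV},\rs\rangle\le e^{t^2}$. Hence the set
\[
\Omega_0=\{x:\ |x|\le d,\ \|\nabla V(x)\|_\infty\le\log d\}
\]
has probability at least $1/2$.

For $|\I|\le k$, let $Q_\I=[0,2\pi(k+1)]^\I$. If $x\in\Omega_0$ and $v\in Q_\I$, then $V(x+v)-V(x)\le CK^3\log d$. By averaging over $\Omega_0$, we find a point $x\in\Omega_0$ with
\[
\sum_{|\I|\le k}\int_{Q_\I}|p(x+v)|\,dv\le e^{CK^3\log d}.
\]

Consider a combination of the functions $t^je^{\iu lt}$ with $0\le j\le k$ and $|l|\le k$. Its coefficients can be recovered by Lagrange interpolation at the points $t+2\pi m$, $0\le m\le k$, followed by a Fourier integral over $t\in[0,2\pi]$. So they are bounded by $k^{Ck}$ times its $L^1$ norm on $[0,2\pi(k+1)]$. Using this in each coordinate of $\I$, we obtain for all $v\in\bbR^d$
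\[
|p(x+v_\I)|\le e^{CK^3\log d}(1+|v|)^k,
\]
where $v_\I$ equals $v$ on $\I$ and zero elsewhere. Since $p$ is a sum of functions of at most $k$ coordinates, inclusion-exclusion gives
\[
p(x+v)=\sum_{|\I|\le k}\ \sum_{\I'\subset\I}(-1)^{|\I\setminus\I'|}\,p(x+v_{\I'}).
\]
This is the required decomposition, as $1+|v|\le3d\max(1,|x+v|/d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\|w\|_1=1$ and put $f_0=w\cdot\sin x$. Let $f=\int_0^1P_sf_0\,ds$ in part (a), and $f=P_1f_0$ in part (b). In both cases $|f|\le1$ and $\langle f,\rs\rangle=0$. Set
\[
\epsilon=\frac\delta4\min\Big(\theta(1),\int_0^1\theta(s)\,ds\Big),\qquad \ell=\epsilon-2\lambda\sqrt d\,|w|,\qquad \vartheta=e^{-K^4}.
\]
If $\ell\le0$, the equilibrium itself proves the theorem. So assume $0<\ell\le1$.

Let $b_n=\frac\delta2\sign w$ for $n>n_0$, and $b_n=0$ otherwise. For $n>n_0$ and $0\le s\le1$, apply \eqref{eq:response} with this control switched off after time $n$. This gives
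\[
\E^bP_sf_0(X_n)\ge\tfrac\delta2\theta(s)-C\delta^2-o(1)-2\lambda\sqrt d\,|w| .
\]
We now fix $\delta$ small enough for Lemma~\ref{lem:translate}, and small enough that this implies
\begin{equation}\label{eq:gain}
\E^bf(X_n)\ge\ell+\epsilon/2,\qquad n>n_0 .
\end{equation}

\emph{Part (a).}
By \eqref{eq:average}, it suffices to find $\rho_0\simeq\rho_0P_1$ with $\langle f,\rho_0\rangle\ge\ell$. Fix finitely many functions $h_1,\dots,h_m\in\mathcal C_K$. We first find a probability measure $\rho_0$, with finite moments of order $2K$, such that
\begin{equation}\label{eq:finite}
\langle f,\rho_0\rangle\ge\ell,\qquad \langle P_1p-p,\rho_0\rangle=0\ \ (p\in\F_{2K}),\qquad |\langle P_1h_j-h_j,\rho_0\rangle|\le\vartheta\ \ (j\le m).
\end{equation}

Suppose there is none. Separate, in finite dimension, the convex set of attainable values of these linear functionals from the set of required values. We obtain $\mu\ge0$, a function $p\in\F_{2K}$ of $\rs$-mean zero, and $y\in\bbR^m$, not all zero, such that $g=p+\sum_jy_jh_j$ satisfies
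\begin{equation}\label{eq:dual}
\mu f+P_1g-g\le\mu\ell-\vartheta\|y\|_1\qquad\text{on }\bbR^d .
\end{equation}
Integrating against $\rs$ gives $\vartheta\|y\|_1\le\mu\ell$. If $\mu=0$, then $y=0$ and $P_1p\le p$. This forces $P_1p=p$, and hence $p=0$ by the spectral gap, which is excluded. So we may take $\mu=1$, and then $\|y\|_1\le e^{K^4}$. We add a constant to $g$ so that $\langle g,\rs\rangle=0$.

We claim that $g+6N+2$ is admissible. Since $K^5\le N$, Lemma~\ref{lem:size} gives
\[
\|g\|_*\le e^{N/4}\big(1+\|g\|_{L^1(\rs)}\big).
\]
The function $g-P_1g$ is at least $-2$ and has mean zero, so its $L^1(\rs)$ norm is at most $4$. By the spectral gap and \eqref{eq:tails},
\[
\|g\|_{L^1(\rs)}\le4N+\|P_Ng\|_{L^2(\rs)}\le4N+2e^{-\alpha N}\|g\|_* .
\]
These two bounds give $\|g\|_{L^1(\rs)}\le5N$ and $\|g\|_*\le e^{N/2}$.

By \eqref{eq:Z}, the map $x\mapsto P_1(x,\cdot)$ is $C$-Lipschitz in total variation. By contraction, for $|x|\le d$ the law $P_{3N}(x,\cdot)$ is therefore within $Cde^{-3\alpha N}$ of $\rs$. The Cauchy-Schwarz inequality and \eqref{eq:tails} give
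\[
|P_{3N}g(x)|\le C\|g\|_*\,(de^{-3\alpha N})^{1/2}\le1 .
\]
Thus $g(x)\ge P_{3N}g(x)-6N\ge-6N-1$, which proves the claim.

Replace $g$ by $g+6N+2$. Proposition~\ref{prop:invisible} applies with $g_n=g$ and $n_1=2d$. Evaluate \eqref{eq:dual} at $X_n$, take expectations, and sum over $n_0<n<2d$. There are at least $d$ terms, and $X_{n_0}$ has law $\rs$. By \eqref{eq:gain},
\[
\frac{\epsilon d}2\le\langle g,\rs\rangle-\E^bg(X_{2d})+\sum_{n=n_0+1}^{2d}\Delta_n(g,b)\le6N+3 .
\]
This is false for large $d$. Hence \eqref{eq:finite} has a solution.

It remains to treat all of $\mathcal C_K$ at once. The function $|x|^{2K}$ belongs to $\F_{2K}$, and contraction gives $P_1|x|^{2K}\le\frac12|x|^{2K}+C_d$ for some $C_d<\infty$. So every solution of \eqref{eq:finite} satisfies $\langle|x|^{2K},\rho_0\rangle\le2C_d$. The probability measures with this bound form a weakly compact set. On it, the conditions involving $f$, a function in $\F_K$, or a function in $\mathcal C_K$ are closed, by uniform integrability. The finite intersection property gives the required $\rho_0$.

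\emph{Part (b).}
Let $n_1=n_0+1$ and $\rho_0=\rs$. We look for measures with $\rho_n\simeq\rho_{n-1}P_1$ for $1\le n\le n_1$ and $\langle f,\rho_{n_1}\rangle\ge\ell$. Running the true dynamics for one more unit of time then gives the solution, with $t_*=n_0+2\le d^\eta$. By the same compactness argument, it suffices to meet these conditions for $\F_{2K}$ and finitely many $h_j\in\mathcal C_K$.

If this is impossible, separation gives $\mu\ge0$ and $g_n=p_n+\sum_jy_{n,j}h_j$, with multipliers not all zero, such that
\[
\mu\langle f,\rho_{n_1}\rangle+\sum_{n=1}^{n_1}\big(\langle P_1g_n,\rho_{n-1}\rangle-\langle g_n,\rho_n\rangle\big)\le\mu\ell-\vartheta\sum_n\|y_n\|_1
\]
for all $\rho_1,\dots,\rho_{n_1}$. In particular, $\mu f-g_{n_1}$ and each $P_1g_{n+1}-g_n$ are bounded above. Adding constants to the $g_n$ does not change the inequality, so we may assume that all these suprema are zero. Then
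\[
\mu f\le g_{n_1},\qquad P_1g_{n+1}\le g_n,\qquad \langle g_1,\rs\rangle+\vartheta\sum_n\|y_n\|_1\le\mu\ell .
\]
It follows that $g_n\ge-\mu$, $0\le\langle g_n,\rs\rangle\le\mu\ell$ and $\vartheta\|y_n\|_1\le\mu\ell$. If $\mu=0$, all the multipliers vanish, so we may take $\mu=1$. Then $\|g_n\|_{L^1(\rs)}\le3$, and the functions $g_n+2$ are admissible by Lemma~\ref{lem:size}. Since $X_{n_0}$ has law $\rs$, Proposition~\ref{prop:invisible} gives
\[
\E^bf(X_{n_1})\le\E^bg_{n_1}(X_{n_1})=\langle g_{n_1},\rs\rangle+\Delta_{n_1}(g_{n_1},b)\le\ell+6d^{-2}.
\]
This contradicts \eqref{eq:gain}.
\end{proof}

\subsection{Example}\label{sec:example}
Let $J$ be symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. We check that Assumptions~\ref{as:norm}--\ref{as:kashin} hold almost surely. The failure probabilities below are summable in $d$, so the Borel-Cantelli lemma applies.

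Almost surely, $\|J\|\to2$ and $d^{-1}\tr J^j\to m_j$ \cite{AGZ}. The bound on the entries follows from Gaussian tails. Fix a unit vector $u$ and condition on the eigenvalues, with $\|J\|\le3$. By orthogonal invariance, $u^TJ^ju$ is distributed as a $2\cdot3^j$-Lipschitz function of a uniform point on the sphere, with mean $d^{-1}\tr J^j$. It deviates from this mean by more than $d^{-1/4}$ with probability at most $2e^{-c_j\sqrt d}$, for some $c_j>0$. A union bound over $u=e_k$ and $u=(e_k\pm e_l)/\sqrt2$ gives Assumption~\ref{as:deloc}.

For Assumption~\ref{as:kashin} we use the usual net argument. For a fixed unit vector $z$, the vector $Jz$ is Gaussian with covariance at least $I/d$. Bounding its density, and using the volume of the $\ell^1$ ball, we get
\[
\mathbb P\big(\|Jz\|_1\le\sqrt d/10\big)\le\Big(\frac d{2\pi}\Big)^{d/2}\frac{(\sqrt d/5)^d}{d!}\le e^{-d}.
\]
For a small absolute constant $s>0$, the unit vectors with at most $sd$ nonzero entries have a $0.01$-net of size at most $e^{d/2}$. When $\|J\|\le3$, the function $\|Jz\|_1$ is $3\sqrt d$-Lipschitz. So, outside a further event of probability $e^{-d/2}$, all these vectors satisfy $\|Jz\|_1\ge0.07\sqrt d$.

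Let $c_0=\sqrt s/100$, and let $z$ be a unit vector with $\|z\|_1<c_0\sqrt d$. Keeping only its $\lfloor sd\rfloor$ largest entries changes it by at most $\|z\|_1/\sqrt{sd}\le0.01$ in Euclidean norm. Hence
\[
\|Jz\|_1\ge(0.07\cdot0.99-0.03)\sqrt d\ge c_0\sqrt d ,
\]
as required.

\section{Conclusion}\label{sec:conclusion}

We have shown that strong convexity, rapid mixing and a small spectral norm of the couplings do not suffice for the Fokker-Planck hierarchies on $\bbR^d$ to converge uniformly in the dimension. For the potential \eqref{eq:V}, certifying the $1$-marginals to a small constant accuracy with the cluster moment hierarchy requires a level above $d^{\eta/50}$. The program then has at least $\exp(d^{\eta/50})$ constraints. This is consistent with the meanfield estimate of \cite{CKL}, which gives a vanishing error only as the coupling strength tends to zero.

The theorem is asymptotic, and we have not optimized its exponents or the constant $\epsilon$. It concerns the feasible set, so it does not exclude that a regularizer selects an accurate point without certifying it. The proof uses both the unbounded domain and the decay of $\lambda$ with $d$. It does not cover a fixed anharmonicity, a bounded or periodic domain, or relaxations that impose further knowledge of the solution, such as detailed balance or a priori tail bounds.

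\end{document}
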